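# WHEN DATA PREPROCESSING OBEYS DATA PROCESSING: STABLE FAIR MOLLIFIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Soen, Husain and Nock (2020) debias a distribution by *mollification*, its maximum likelihood projection on a set of fair distributions. This operation is nonlinear, so the data processing inequality does not cover it, and it may make two populations easier to tell apart. We ask when this can be avoided, by mollification or by any other rule.

On finite domains we show that, for every smooth $f$-divergence with $f''>0$, if *any* map that does not increase the divergence has a given set of fixed points, then mollification in that set does not increase it either. For the Rényi divergence of order $\alpha$, these sets are exactly those closed under power means of orders $\alpha$ and $1-\alpha$. For all orders at once, they are exactly those defined by pairwise density ratio constraints. This yields a sharp threshold for fairness. On a large domain, a debiasing map that never increases the KL divergence can leave almost all populations untouched if the required representation rate is below $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant. Above that rate it must distort all but an exponentially small fraction of them, although almost all are nearly perfectly balanced. No divergence in our class gets past $\pi/4$.

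## 1 Introduction

Preprocessing that acts on one record at a time is a Markov kernel. It cannot increase the divergence between two data distributions, so guarantees on privacy and estimation error survive it. Methods that debias the distribution as a whole [Celis et al., 2020, Soen et al., 2020] have no such built-in property.

The framework of Soen et al. [2020] makes the issue concrete. It takes *mollifiers*, sets of distributions tied together by density ratio constraints, from private sampling [Husain et al., 2020]. The data distribution $P$ is replaced by a minimiser of $\mathrm{KL}(P,\cdot)$ in a fair mollifier. The ideal choice in that paper is the complete mollifier of all fair distributions, and its boosting algorithm, FBDE, works in a smaller one. We ask: *which mollifiers can be enforced without violating the data processing inequality, and how much fairness can they deliver?*

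**Our contribution** has three parts. First, no rule is stable where mollification is not (Theorem 1), and KL is the only regular $f$-divergence whose projections have this property (Lemma 8). Second, we classify the stable sets for every Rényi order (Theorems 3 and 4). Third, we find the least factor by which the complete fair mollifier amplifies KL (Theorem 5), and the exact representation rate beyond which stable debiasing must damage typical fair data (Theorem 6). The smaller mollifier of FBDE, in contrast, is stable for all divergences (Theorem 7).

**Related work** The closest result we know is that of Eggermont and LaRiccia [2000]: the likelihood projection on monotone densities contracts the $L^p$, Hellinger and KL distances. Monotonicity is a pairwise ratio constraint, and the sufficiency part of Theorem 4 extends this phenomenon. Nagaoka [2017] shows that a model is both an exponential and a mixture family exactly when it is Markov equivalent to a simplex. That is the linear counterpart of Theorem 3.

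For KL on a convex and log-convex set, contraction also follows by adding the four-point property of Csiszár and Tusnády [1984] to the Pythagorean inequality of Csiszár and Matúš [2003], and we claim no novelty for that implication. Sets closed under a power mean appear in the projection theorems of van Erven and Harremoës [2014] and Kumar and Sason [2016], which concern a single input. To our knowledge, Theorem 1, the two classifications and the sharp fairness bounds are new.

On the fairness side, Yaghini et al. [2023] bound the privacy cost of a particular preprocessor. Van Rooyen [2026] proves data processing inequalities for fair decision rules, with the processing still a Markov kernel.

## 2 Stable Mollifiers

**Setting** Let $\mathcal D$ be the set of distributions with full support on a finite set $\mathcal Z$. Distributions are vectors, operations on them are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. Throughout, $\mathcal M$ is a nonempty, relatively closed subset of $\mathcal D$, with cone $\mathcal K=\{\lambda Q:\lambda>0,\ Q\in\mathcal M\}$. We assume no convexity. A *mollification* of $P\in\mathcal D$ is any

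$$\hat P\in\arg\min_{Q\in\mathcal M}\mathrm{KL}(P,Q).$$

One exists because $\mathrm{KL}(P,\cdot)$ has compact sublevel sets in $\mathcal D$.

Write $D_f(P,Q)=\sum Q\,f(P/Q)$. We call $f$ *regular* if $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=f'(1)=0$. The last condition is only a normalisation. The Rényi divergences are

$$D_\alpha(P,Q)=\tfrac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha},\qquad D_1=\mathrm{KL},\qquad D_\infty(P,Q)=\log\max\tfrac PQ .$$

For finite $\alpha$, $D_\alpha$ is an increasing function of the regular $D_f$ with $f''(u)=u^{\alpha-2}$. We take $\alpha\ge1/2$, since for smaller positive orders $D_\alpha(P,Q)$ is a multiple of $D_{1-\alpha}(Q,P)$.

**Definition 1.** A map $R:\mathcal D\to\mathcal D$ is **$D$-stable** if $D(RP,RP')\le D(P,P')$ for all $P,P'\in\mathcal D$. A set is **$D$-stable** if it is the set of fixed points of a $D$-stable map. We shorten $D_\alpha$-stable to **$\alpha$-stable**.

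The map $R$ need not be linear or solve an optimisation problem. Our first result says that this freedom is never needed. All proofs are in the Appendix.

**Theorem 1 (Universality).** *Let $f$ be regular. Then $\mathcal M$ is $D_f$-stable if and only if every $P$ has a unique mollification in $\mathcal M$ and $P\mapsto\hat P$ is $D_f$-stable.*

The projection is taken in KL even when stability is measured in another divergence. Among these divergences, Hellinger's is the least demanding.

**Lemma 2.** *If $f$ is regular, every $D_f$-stable map is $\frac12$-stable.*

**Which sets are stable** Let $\ell_\beta(u)=(u^\beta-1)/\beta$, with $\ell_0=\log$. The power mean of order $\beta$ is

$$m_\beta(u_1,\dots,u_N)=\ell_\beta^{-1}\Big(\tfrac1N\sum_i\ell_\beta(u_i)\Big).$$

**Definition 2.** $\mathcal M$ is **$\beta$-convex** if $\ell_\beta(\mathcal K)$ is convex. Since $\mathcal K$ is relatively closed, this is equivalent to $m_\beta(u,v)\in\mathcal K$ for all $u,v\in\mathcal K$.

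**Theorem 3 (Finite orders).** *For $\alpha\in[1/2,\infty)$, the following are equivalent:*

1. *$\mathcal M$ is $\alpha$-stable;*
2. *$\mathcal M$ is $\alpha$-convex and $(1-\alpha)$-convex;*
3. *$\mathcal M$ is $\beta$-convex for every $\beta\in[1-\alpha,\alpha]$.*

Stability of a set at one order therefore implies it at all lower orders. The KL-stable sets are those that are both convex and log-convex. Below order 1, neither property is needed: the set $\{Q:\sqrt{Q(1)}+\sqrt{Q(2)}\ge\sqrt{Q(3)}+\sqrt{Q(4)}\}$ has neither, yet it is $\frac12$-stable. At the other end of the scale, stability forces density ratio constraints.

**Theorem 4 (All orders).** *The following are equivalent:*

1. *$\mathcal M$ is $\infty$-stable;*
2. *$\mathcal M$ is $\alpha$-stable for every finite $\alpha$;*
3. *there are constants $\kappa(z,z')\in(0,\infty]$ such that*
$$\mathcal M=\{Q\in\mathcal D:\ Q(z)\le\kappa(z,z')\,Q(z')\text{ for all }z,z'\};$$
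4. *mollifications are unique, and for all $P,P'$ there is a Markov kernel that sends $P$ to $\hat P$ and $P'$ to $\hat P'$.*

The kernel in the last statement may depend on the pair $(P,P')$.

## 3 Debiasing in a Stable Mollifier

Let $\mathcal Z=\mathcal X\times\mathcal A$, with $n=|\mathcal X|\ge2$ feature values and $k=|\mathcal A|\ge2$ sensitive groups. Write $Q(a)$ for the mass of group $a$. The representation rate is $\mathrm{RR}(Q)=\min_{a,b}Q(a)/Q(b)$. For $\tau\in(0,1]$, the complete relative mollifier of Soen et al. [2020] is

$$\mathcal F_\tau=\{Q\in\mathcal D:\mathrm{RR}(Q)\ge\tau\}.$$

**The complete mollifier** A rule that leaves every fair input alone cannot be KL-stable, and its best possible constant can be computed.

**Theorem 5 (Exact amplification).** *Let $0<\sigma<\tau\le1$ and*

$$L^\star=\frac{1+(k-1)/\sigma}{1+(k-1)/\tau}.$$

*Suppose $R:\mathcal F_\sigma\to\mathcal F_\tau$ fixes every element of $\mathcal F_\tau$ and satisfies $\mathrm{KL}(RP,RP')\le L\cdot\mathrm{KL}(P,P')$ on $\mathcal F_\sigma$. Then $L\ge L^\star$. Mollification in $\mathcal F_\tau$ attains $L^\star$.*

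Letting $\sigma\to0$ shows that no finite constant serves all inputs.

**A threshold for fairness** A stable debiasing map must therefore alter some fair inputs. Can it spare most of them? Let $W>0$ be a random variable with $\mathbb Ee^{sW}<\infty$ for some $s>0$. Draw a population $P_n$ with $P_n(x,a)\propto W_{x,a}$, where the $W_{x,a}$ are independent copies of $W$. For fixed $k$, we have $\mathrm{RR}(P_n)\to1$ in probability.

Put $\mu_\beta=(\mathbb EW^\beta)^{1/\beta}$ and $\mu_0=\exp\mathbb E\log W$. For $\beta\le0$, a divergent expectation gives $\mu_\beta=0$. Define

$$\tau_\alpha=\frac{\mu_{1-\alpha}}{\mu_{\max(\alpha,1)}}.$$

**Theorem 6 (Sharp threshold).** *Fix $k$, the law of $W$, $\alpha\in[1/2,\infty)$ and $\tau\in(0,1]$.*

1. *If $\tau<\tau_\alpha$, there are $\alpha$-stable sets $\mathcal M_n\subseteq\mathcal F_\tau$ with $\Pr[P_n\in\mathcal M_n]\to1$. Mollification in $\mathcal M_n$ is then $\alpha$-stable, always fair, and returns $P_n$ unchanged with probability tending to one.*
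2. *If $\tau>\tau_\alpha$, there are $\eta,c>0$ such that, for all large $n$, every $\alpha$-stable map $R:\mathcal D\to\mathcal F_\tau$ satisfies*
$$\Pr\big[\,\|RP_n-P_n\|\le\eta\,\big]\le e^{-cn}.$$

When $W$ is exponential, $P_n$ is uniform on the simplex. Then $\mu_\beta=\Gamma(1+\beta)^{1/\beta}$ for $\beta>-1$, with $\mu_0=e^{-\gamma}$, and $\mu_\beta=0$ for $\beta\le-1$. Table 1 lists the main cases.

*Table 1: Stable sets, and the fairness threshold for a uniformly random population.*

| Order $\alpha$ | Stable sets | $\tau_\alpha$ |
|---|---|---|
| $1/2$ (Hellinger) | convex in square roots | $\pi/4\approx0.785$ |
| $1$ (KL) | convex and log-convex | $e^{-\gamma}\approx0.561$ |
| $2$ ($\chi^2$) | closed under quadratic and harmonic means | $0$ |

By Lemma 2, the barrier $\pi/4$ holds for every regular $f$-divergence. In particular, it rules out a representation rate of 80%. A Markov kernel is $2$-stable, so its threshold is zero. The positive thresholds are reached only by nonlinear maps.

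**Boosting** FBDE starts from a distribution $Q_0$ with $\mathrm{RR}(Q_0)=1$. It updates $Q_t\propto Q_{t-1}\exp(\vartheta_tc_t)$, using classifiers $c_t:\mathcal X\to[-C,C]$ and prescribed leveraging coefficients $\vartheta_t>0$. With $\varepsilon_t=2C\sum_{s\le t}\vartheta_s$, the iterate $Q_t$ lies in

$$\mathcal B_t=\{Q\propto Q_0e^{h}:\ h:\mathcal X\to\mathbb R,\ \max h-\min h\le\varepsilon_t\}\subseteq\mathcal F_{\exp(-\varepsilon_t)} .$$

**Theorem 7 (Stable boosting).** *The set $\mathcal B_t$ satisfies the conditions of Theorem 4. Suppose that $Q_0$ does not depend on $P$, and that each $c_t$ minimises $\mathrm{KL}(P,Q_t)$ over all functions $\mathcal X\to[-C,C]$. Then, for every leveraging scheme, $Q_t$ is the mollification of $P$ in $\mathcal B_t$. Hence $P\mapsto Q_t$ is stable for every $f$-divergence.*

The condition on $Q_0$ matters. The data-dependent choice $Q_0(x,a)=P(x\mid a)/k$ is the mollification in $\mathcal F_1$, which is unstable by Theorem 5.

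## 4 Discussion

**Stability preserves private sampling** Suppose a dataset $S$ determines a distribution $P_S$ from which a record is released, and $D_\alpha(P_S,P_{S'})\le\epsilon$ for neighbouring datasets. If $\mathcal M$ is $\alpha$-stable, sampling from $\hat P_S$ has the same Rényi privacy guarantee. For the sets of Theorem 4, every $(\epsilon,\delta)$ guarantee is preserved as well. The usual post-processing argument does not apply here, because mollification reads the whole of $P_S$.

**The choice of KL is forced** Soen et al. [2020] project in KL because it suits exponential families. Universality singles it out as well, including the order of its arguments.

**Lemma 8.** *Let $|\mathcal Z|\ge3$ and let $g$ be regular. Suppose that, for every KL-stable $\mathcal M$, some KL-stable map sends each $P$ to a minimiser of $D_g(P,\cdot)$ in $\mathcal M$. Then $D_g$ is a positive multiple of $\mathrm{KL}$.*

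**Regularity is needed** Theorem 1 fails for total variation. On three points, take $\mathcal M=\{Q:Q(1)\le1/2\}$. Moving the excess mass from the first point to the second does not increase $\ell_1$ distances. But for small $\delta$, mollification sends $(1-3\delta,2\delta,\delta)$ and $(1-3\delta,\delta,2\delta)$ to $(\frac12,\frac13,\frac16)$ and $(\frac12,\frac16,\frac13)$.

## 5 Conclusion and Broader Impact

Whether a constraint can be enforced stably depends only on its geometry, and mollification enforces it stably whenever anything does. For representation rate, stability becomes incompatible with leaving typical fair data alone at an explicit threshold. We have treated finite domains only. The critical case $\tau=\tau_\alpha$ and the optimal distortion $\eta$ remain open.

For practice, rebalancing groups can multiply divergences between populations by $L^\star$, so guarantees established before debiasing should be checked again after it. The numerical thresholds in Table 1 come from one model of within-group variation, and are not a reason to lower a fairness requirement.

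# Appendix

## A Proof of main results

We use two elementary facts throughout.

First, let $Q$ be a mollification of $P$. Let $u_t\in\mathcal K$ for small $t\ge0$, with $u_0=Q$ and $\frac{d}{dt}\log u_t\big|_{t=0^+}=h$. The right derivative of $\mathrm{KL}(P,u_t/\|u_t\|)$ at zero is $-\langle P-Q,h\rangle$, so

$$\langle P-Q,h\rangle\le0.\tag{A.1}$$

Adding a constant to $h$ does not change the left side.

Second, let $f$ be convex and differentiable, and put $\tilde f(u)=uf(1/u)$. The function $vf(u/v)=u\tilde f(v/u)$ is jointly convex in $(u,v)$. Hence, for all $P,P',Q,Q'\in\mathcal D$,

$$D_f(P,P')\ge D_f(Q,Q')+\big\langle P-Q,\,f'(Q/Q')\big\rangle+\big\langle P'-Q',\,\tilde f'(Q'/Q)\big\rangle.\tag{A.2}$$

### A.1 Proof of Theorem 1

The fixed points of mollification are the elements of $\mathcal M$, which gives one direction. For the other, we adapt the classical observation that a nonexpansive map fixes any uniquely defined barycentre of its fixed points.

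Let $R$ be $D_f$-stable with fixed-point set $\mathcal M$. Let $Q,Q'$ be any mollifications of $P,P'$. For $t\ge0$, put

$$J_t(S)=D_f(S,Q)+t\,D_f(S,Q').$$

Its critical points in $\mathcal D$ solve

$$f'(S/Q)+tf'(S/Q')=\lambda\mathbf 1,\qquad\textstyle\sum S=1.$$

At $t=0$, the pair $(S,\lambda)=(Q,0)$ is a solution. The linearisation there, $(\dot S,\dot\lambda)\mapsto(f''(1)\dot S/Q-\dot\lambda\mathbf 1,\sum\dot S)$, is invertible. The implicit function theorem gives a $C^1$ curve of solutions $S_t\in\mathcal D$ with $S_0=Q$ and

$$f''(1)\,\dot S_0/Q=\dot\lambda_0\mathbf 1-f'(Q/Q').$$

For small $t\ge0$, strict convexity makes $S_t$ the unique minimiser of $J_t$. Since $R$ is stable and fixes $Q$ and $Q'$, we have $J_t(RS_t)\le J_t(S_t)$. Thus $RS_t=S_t$, that is, $S_t\in\mathcal M$. Now (A.1) gives

$$\langle P-Q,f'(Q/Q')\rangle\ge0.$$

The function $\tilde f$ is regular, and $R$ is $D_{\tilde f}$-stable because $D_{\tilde f}(S,S')=D_f(S',S)$. The same argument therefore gives $\langle P'-Q',\tilde f'(Q'/Q)\rangle\ge0$. By (A.2), $D_f(Q,Q')\le D_f(P,P')$. Taking $P=P'$ proves uniqueness. $\square$

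### A.2 Proof of Lemma 2

Let $R$ be $D_f$-stable. If $P_j\to P$, then $D_f(RP_j,RP)\to0$, and so $RP_j\to RP$. Thus $R$ is continuous.

Let $\theta(S,S')=\arccos\sum\sqrt{SS'}$ be the spherical distance between $\sqrt S$ and $\sqrt{S'}$. By Taylor expansion,

$$D_f(S,S')=(2f''(1)+o(1))\,\theta(S,S')^2$$

as $\|S-S'\|\to0$, uniformly on compact subsets of $\mathcal D$.

The shortest spherical arc from $P$ to $P'$ stays in $\mathcal D$, and both it and its image under $R$ are compact. Cut it into $j$ equal pieces. The images of the endpoints of each piece are at distance at most $(1+o(1))\theta(P,P')/j$, uniformly over the pieces. The triangle inequality and $j\to\infty$ give $\theta(RP,RP')\le\theta(P,P')$. Finally, $D_{1/2}=-2\log\cos\theta$. $\square$

### A.3 Proof of Theorem 3

Extend any map $R$ to positive vectors by $Ru=\|u\|\,R(u/\|u\|)$. The next lemma rests on the known description of power means as Rényi barycentres [Sibson, 1969, Amari, 2007]. Its independence of $\mathcal Z$ will be needed for Theorem 6.

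**Lemma 9.** *Fix $\alpha\in[1/2,\infty)$, $\beta\in\{\alpha,1-\alpha\}\setminus\{1\}$, an integer $N\ge1$, and $B,\epsilon>0$. There is $\eta>0$, depending only on these parameters, with the following property. Let $R$ be $\alpha$-stable, let $u_1,\dots,u_N$ be positive vectors, and let $g=m_\beta(u_1,\dots,u_N)$. If $\|g\|\ge1/B$, and $\|u_i\|\le B$ and $\|Ru_i-u_i\|\le\eta$ for all $i$, then $\|Rg-g\|\le\epsilon$.*

*Proof.* Put $g'=m_\beta(Ru_1,\dots,Ru_N)$, $G=g/\|g\|$ and $G'=g'/\|g'\|$.

Suppose $\beta\ne0$, so that $\alpha\ne1$. For $S\in\mathcal D$, let $H(u,S)=\sum u^\beta S^{1-\beta}$. This equals $\|u\|^\beta e^{(\alpha-1)D}$, where $D=D_\alpha(u/\|u\|,S)$ if $\beta=\alpha$, and $D=D_\alpha(S,u/\|u\|)$ otherwise. Stability gives

$$(\alpha-1)\big[H(Ru_i,RG)-H(u_i,G)\big]\le0.$$

Averaging over $i$ gives $(\alpha-1)\big[H(g',RG)-\|g\|^\beta\big]\le0$. Hence the Rényi divergence between $G'$ and $RG$, taken in the corresponding order, is at most $\frac{\beta}{\alpha-1}\log(\|g\|/\|g'\|)$.

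If $\beta=0$, then $\alpha=1$. We average $\sum S\log(S/u)=\mathrm{KL}(S,u/\|u\|)-\log\|u\|$ in the same way, and get $\mathrm{KL}(RG,G')\le\log(\|g'\|/\|g\|)$.

We have $D_\alpha(S,S')\ge D_{1/2}(S,S')\ge\sum(\sqrt S-\sqrt{S'})^2\ge\|S-S'\|^2/4$. In both cases, therefore,

$$\|RG-G'\|^2\le C_{\alpha,\beta}\,\big|\log(\|g\|/\|g'\|)\big|.\tag{A.3}$$

The scalar mean $m_\beta$ is homogeneous of degree one and extends continuously to $[0,\infty)^N$. By compactness of $\{\|y\|+\|y'\|=1\}$, for each $\delta>0$ there is $C_\delta$ such that

$$|m_\beta(y)-m_\beta(y')|\le\delta(\|y\|+\|y'\|)+C_\delta\|y-y'\|\qquad\text{for all }y,y'\in[0,\infty)^N.$$

Summing over $\mathcal Z$ gives $\|g-g'\|\le2NB\delta+C_\delta N\eta$. This can be made arbitrarily small by choosing first $\delta$ and then $\eta$, independently of $\mathcal Z$ and $R$. Since $1/B\le\|g\|\le NB$, both $\|G'-G\|$ and the right side of (A.3) are then arbitrarily small. So is $\|Rg-g\|=\|g\|\,\|RG-G\|$. $\square$

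*Proof of Theorem 3.* **(1) implies (2).** Applied to exact fixed points with $\epsilon$ arbitrary, Lemma 9 shows that $\mathcal K$ is closed under $m_\beta$. Only $\beta=\alpha=1$ remains. For $Q,Q'\in\mathcal M$, the mixture $(1-t)Q+tQ'$ uniquely minimises $(1-t)\mathrm{KL}(Q,\cdot)+t\,\mathrm{KL}(Q',\cdot)$. It is therefore fixed, as in Section A.1.

**(2) implies (1) and (3).** Let $Q$ be a mollification of $P$. We claim that

$$\langle P-Q,\ell_\beta(u/Q)\rangle\le0\qquad\text{for all }u\in\mathcal K,\ \beta\in[1-\alpha,\alpha].\tag{A.4}$$

For $\beta\in\{1-\alpha,\alpha\}$, apply (A.1) to $u_t=\ell_\beta^{-1}\big((1-t)\ell_\beta(Q)+t\ell_\beta(u)\big)$.

Now let $1-\alpha<\beta<\alpha$. For each $\lambda>0$, $\alpha$-convexity gives $(Q^\alpha+(\lambda u)^\alpha)^{1/\alpha}\in\mathcal K$. Applying (A.4) at order $1-\alpha$ to this vector yields

$$\big\langle P-Q,\ \psi(\lambda u/Q)-\psi(\lambda)\big\rangle\le0,\qquad\psi(s)=\ell_{1-\alpha}\big((1+s^\alpha)^{1/\alpha}\big).\tag{A.5}$$

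The derivative $\psi'(s)=s^{\alpha-1}(1+s^\alpha)^{1/\alpha-2}$ is positive. It behaves as $s^{\alpha-1}$ at zero and as $s^{-\alpha}$ at infinity. Hence $I=\int_0^\infty\psi'(s)s^{-\beta}\,ds$ is finite and positive. By Fubini's theorem, for $r>0$,

$$\int_0^\infty\frac{\psi(\lambda r)-\psi(\lambda)}{\lambda^{\beta+1}}\,d\lambda=\int_1^r\!\!\int_0^\infty\psi'(\lambda s)\lambda^{-\beta}\,d\lambda\,ds=I\,\ell_\beta(r).$$

Integrating (A.5) against $\lambda^{-\beta-1}d\lambda$ proves (A.4).

Take $\alpha'\in[1/2,\alpha]$ and the regular $f$ with $f''(u)=u^{\alpha'-2}$. Then

$$f'(Q/Q')=-\ell_{1-\alpha'}(Q'/Q),\qquad\tilde f'(Q'/Q)=-\ell_{\alpha'}(Q/Q').$$

If $Q,Q'$ are mollifications of $P,P'$, both inner products in (A.2) are nonnegative by (A.4). So mollification is unique and $\alpha'$-stable. This gives (1). The first implication, applied at every such $\alpha'$, gives (3).

**(3) implies (2)** is immediate. $\square$

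### A.4 Proof of Theorem 4

**Each of (1) and (2) makes $\mathcal K$ closed under coordinatewise minima and maxima.** Under (2), use Theorem 3 and let $\beta\to\pm\infty$.

Under (1), let $R$ be $\infty$-stable with fixed-point set $\mathcal M$. Since $P\le\lambda P'$ implies $RP\le\lambda RP'$, the extension of $R$ to positive vectors preserves order. For $u,v\in\mathcal K$ we get $R\min(u,v)\le\min(u,v)$ and $R\max(u,v)\ge\max(u,v)$. As $R$ preserves total mass, both are equalities.

**This closure implies (3).** We use Stone's lattice argument. Put $\kappa(z,z')=\sup_{u\in\mathcal K}u(z)/u(z')$, so that $\mathcal M$ satisfies the constraints in (3). Let $w\in\mathcal D$ also satisfy them, and fix $\delta\in(0,1)$. For each $z,z'$, there is $u_{z,z'}\in\mathcal K$ with $u_{z,z'}(z')=w(z')$ and $u_{z,z'}(z)\ge(1-\delta)w(z)$. Then

$$(1-\delta)w\le\min_{z'}\max_z u_{z,z'}\le w,$$

and the middle vector lies in $\mathcal K$. Letting $\delta\to0$ gives $w\in\mathcal M$.

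**(3) implies (4).** Let $Q,Q'$ be mollifications of $P,P'$. Let $f$ be convex and differentiable, and put $h=-f'(Q/Q')$.

Suppose a constraint is tight at $Q$, say $Q(z)=\kappa(z,z')Q(z')$. Since $Q'$ satisfies that constraint, $Q(z)/Q'(z)\ge Q(z')/Q'(z')$, and so $h(z)\le h(z')$. It follows that $Qe^{th}\in\mathcal K$ for small $t\ge0$. By (A.1), the first inner product in (A.2) is nonnegative. By symmetry, so is the second.

Thus $D_f(Q,Q')\le D_f(P,P')$, and approximation extends this to every convex $f$. Taking $P=P'$ gives uniqueness. By the theorem of Blackwell [1953] on dichotomies, these inequalities for all convex $f$ are equivalent to the existence of a kernel sending $(P,P')$ to $(Q,Q')$.

**(4) implies (1) and (2)** by the ordinary data processing inequality. $\square$

### A.5 Proof of Theorem 5

We first record a clipping formula, akin to those of Husain et al. [2020] and Park et al. [2024]. Write $\mathrm{clip}(r;s,s')=\min\{s',\max\{s,r\}\}$.

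**Lemma 10.** *Let $\pi,\nu$ be distributions with full support on a finite set, let $r=\pi/\nu$, and let $\varepsilon\ge0$. There is $s>0$ such that $w=\mathrm{clip}(r;s,e^\varepsilon s)$ satisfies $\langle\nu,w\rangle=1$. For any such $s$, $w\nu$ is the unique mollification of $\pi$ among the distributions $w'\nu$ with $\max w'\le e^\varepsilon\min w'$.*

*Proof.* The intermediate value theorem gives $s$. For any admissible $w'$,

$$\mathrm{KL}(\pi,w'\nu)-\mathrm{KL}(\pi,w\nu)=\mathrm{KL}(w\nu,w'\nu)+\big\langle(r-w)\nu,\ \log(w/w')\big\rangle.$$

If $r(y)>w(y)$ and $r(y')<w(y')$, then $w(y)/w(y')=e^\varepsilon\ge w'(y)/w'(y')$. So every value of $\log(w/w')$ on $\{r>w\}$ is at least every value on $\{r<w\}$. Since $(r-w)\nu$ sums to zero, the inner product is nonnegative. $\square$

**Upper bound.** Let $P,P'\in\mathcal F_\sigma$ have group marginals $\pi,\pi'$. By the chain rule and Lemma 10, $\hat P$ keeps the conditionals $P(\cdot\mid a)$ and has marginal $\hat\pi=\mathrm{clip}(\pi;s,s/\tau)$ for some $s>0$. Therefore

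$$\mathrm{KL}(\hat P,\hat P')=\mathrm{KL}(\hat\pi,\hat\pi')+\sum_a\hat\pi(a)\,\mathrm{KL}\big(P(\cdot\mid a),P'(\cdot\mid a)\big).$$

Theorem 4, applied on $\mathcal A$, bounds the first term by $\mathrm{KL}(\pi,\pi')$. As $L^\star>1$, it suffices to show that $\hat\pi\le L^\star\pi$.

Suppose $\hat\pi(a)>L^\star\pi(a)$. Then $s=\hat\pi(a)$. For $b\ne a$ we have $\pi(b)\le\pi(a)/\sigma$, so

$$\hat\pi(b)-\pi(b)\ge\min\Big\{0,\frac s\tau-\pi(b)\Big\}\ge\pi(a)\min\Big\{0,\frac{L^\star}\tau-\frac1\sigma\Big\}=-\frac{L^\star-1}{k-1}\,\pi(a).$$

Summing over all groups gives $\sum\hat\pi>\sum\pi$, a contradiction.

**Lower bound.** Fix $P\in\mathcal F_\sigma$ and $z\in\mathcal Z$. As $n\ge2$, there are $Q_\delta\in\mathcal F_1$ with $Q_\delta(z)=\delta$ whose other coordinates stay bounded away from zero as $\delta\to0$. For fixed $S\in\mathcal D$,

$$\mathrm{KL}(S,Q_\delta)=S(z)\log(1/\delta)+O(1).$$

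Since $RQ_\delta=Q_\delta$, letting $\delta\to0$ in the assumed inequality gives $RP(z)\le L\,P(z)$. This holds for every $z$.

Choose $P$ with group marginal proportional to $(1,1/\sigma,\dots,1/\sigma)$, and sum over the first group. Its mass under $P$ is $(1+(k-1)/\sigma)^{-1}$. Its mass under any element of $\mathcal F_\tau$ is at least $(1+(k-1)/\tau)^{-1}$. Hence $L\ge L^\star$. $\square$

### A.6 Proof of Theorem 6

Put $r=1-\alpha$ and $s=\max(\alpha,1)$.

#### A.6.1 Below the threshold

For a positive vector $u$, let $M^a_\rho(u)$ be the power mean of order $\rho$ of the $n$ numbers $u(x,a)$. Define

$$\mathcal M_n=\{Q\in\mathcal D:\ M_r^a(Q)\ge\tau M_s^b(Q)\text{ for all }a\ne b\}.$$

This set is relatively closed and contains the uniform distribution. Since $r\le1\le s$, monotonicity of power means gives $\mathcal M_n\subseteq\mathcal F_\tau$. By the law of large numbers, $M_r^a(P_n)/M_s^b(P_n)\to\tau_\alpha>\tau$ in probability. Hence $\Pr[P_n\in\mathcal M_n]\to1$.

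It remains to prove stability. For $\beta\in\{1-\alpha,\alpha\}$ and $w=m_\beta(u,v)$, Minkowski's inequality gives

$$M_r^a(w)\ge m_\beta\big(M_r^a(u),M_r^a(v)\big),\qquad M_s^b(w)\le m_\beta\big(M_s^b(u),M_s^b(v)\big).$$

Indeed, for $\beta\ne0$ we have $M^a_\rho(u)^\beta=M^a_{\rho/\beta}(u^\beta)$, and a power mean is concave at orders at most 1 and convex at orders at least 1. For $\beta=0$ we have $r=0$ and $s=1$, so the first inequality is an equality and the second is Cauchy–Schwarz.

These inequalities show that $w$ satisfies the defining constraints whenever $u$ and $v$ do. By Theorem 3, $\mathcal M_n$ is $\alpha$-stable. By Theorem 1, so is mollification in it.

#### A.6.2 Above the threshold

We show that if $R$ nearly fixes too many populations, their power means produce an unfair population that $R$ also nearly fixes.

**Constants.** For independent copies $W_1,\dots,W_N$ of $W$, put

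$$a_N=\mathbb E\,m_r(W_1,\dots,W_N),\qquad b_N=\mathbb E\,m_s(W_1,\dots,W_N).$$

By the strong law, including its version for infinite expectations, the two means converge almost surely to $\mu_r$ and $\mu_s$. Both are at most $m_{2s}(W_1,\dots,W_N)$, whose moment of order $2s$ is $\mathbb EW^{2s}<\infty$. They are thus uniformly integrable, and $a_N/b_N\to\tau_\alpha<\tau$. Fix $N$ and $\delta\in(0,1)$ such that

$$2\epsilon:=\tau(1-\delta)b_N-(1+\delta)a_N>0.$$

**A grid of populations.** Fix a group $a$. Split the vector $(W_{x,a'}/n)_{x,a'}$ as $(U,V)$, where $U$ holds group $a$ and $V$ holds the other groups. Take independent copies $U_1,\dots,U_N$ and $V_1,\dots,V_N$. Put

$$\bar U=m_{1-\alpha}(U_1,\dots,U_N),\qquad\bar V=\begin{cases}m_\alpha(V_1,\dots,V_N)&\text{if }\alpha>1,\\ V_1&\text{if }\alpha\le1.\end{cases}$$

The mass of $\bar U$ has expectation $a_N$, and each group mass of $\bar V$ has expectation $b_N$.

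Let $\mathcal G$ be the event that every group mass of every $U_i$, every $V_j$, $\bar U$ and $\bar V$ is within a factor $1\pm\delta$ of its expectation. Each such mass is an average of $n$ i.i.d. positive variables with a finite exponential moment. By Chernoff's bound, there is $c'>0$ such that $\Pr[\mathcal G^c]\le e^{-c'n}$ for large $n$. On $\mathcal G$, the vectors $(U_i,V_j)$, $(\bar U,V_j)$ and $(\bar U,\bar V)$ have norms in $[1/B,B]$, for a constant $B$ independent of $n$.

**The grid cannot be nearly fixed.** Let $\mathcal E=\{w>0:\|Rw-w\|\le\eta\|w\|\}$. This set is measurable, because $R$ is continuous (Section A.2). Suppose that $\mathcal G$ holds and that all $N^2$ vectors $(U_i,V_j)$ lie in $\mathcal E$.

For each $j$, their mean of order $1-\alpha$ over $i$ is $(\bar U,V_j)$. If $\alpha>1$, the mean of order $\alpha$ of these vectors over $j$ is $(\bar U,\bar V)$. Apply Lemma 9 once if $\alpha\le1$, and twice otherwise. This gives a choice of $\eta>0$, independent of $n$ and $R$, for which

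$$\|R(\bar U,\bar V)-(\bar U,\bar V)\|\le\epsilon.$$

For $b\ne a$, the difference of group masses $w\mapsto w(a)-\tau w(b)$ is 1-Lipschitz. It is nonnegative at $R(\bar U,\bar V)$, because $R$ has fair outputs. On $\mathcal G$, it is at most $-2\epsilon$ at $(\bar U,\bar V)$. This is a contradiction, so

$$\Pr\big[(U_i,V_j)\in\mathcal E\text{ for all }i,j\big]\le\Pr[\mathcal G^c]\le e^{-c'n}.$$

**Counting grids.** Let $p=\Pr[(U,V)\in\mathcal E]=\Pr[\|RP_n-P_n\|\le\eta]$. We apply Jensen's inequality twice, as in the Kővári–Sós–Turán count of complete bipartite subgraphs:

$$\begin{aligned}\Pr\big[(U_i,V_j)\in\mathcal E\text{ for all }i,j\big]&=\mathbb E_{U_1,\dots,U_N}\Big[\Big(\mathbb E_V\prod_i\mathbf 1_{\mathcal E}(U_i,V)\Big)^{N}\Big]\\&\ge\Big(\mathbb E_V\big[\big(\mathbb E_U\mathbf 1_{\mathcal E}(U,V)\big)^N\big]\Big)^N\ \ge\ p^{N^2}.\end{aligned}$$

Therefore $p\le e^{-c'n/N^2}$. $\square$

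### A.7 Proof of Theorem 7

The set $\mathcal B_t$ is defined by the pairwise constraints

$$\frac{Q(x,a)}{Q_0(x,a)}\le\exp\big(\varepsilon_t\mathbf 1[x\ne x']\big)\,\frac{Q(x',a')}{Q_0(x',a')},$$

so Theorem 4 applies.

Let $\pi,\nu$ be the $\mathcal X$-marginals of $P,Q_0$, and let $r=\pi/\nu$. For a weight $w$ on $\mathcal X$ with $\langle\nu,w\rangle=1$, the difference $\mathrm{KL}(P,wQ_0)-\mathrm{KL}(\pi,w\nu)$ does not depend on $w$. Write $Q_t=w_tQ_0$. By Lemma 10, it suffices to show that

$$w_t=\mathrm{clip}(r;s_t,e^{\varepsilon_t}s_t)\quad\text{for some }s_t>0.$$

This holds for $t=0$ with $s_0=1$. Assume it for $t-1$, and put $\delta=2C\vartheta_t$. Step $t$ minimises KL over all reweightings of $Q_{t-1}$ by a function on $\mathcal X$ whose largest and smallest values have ratio at most $e^\delta$. Lemma 10, with reference $w_{t-1}\nu$, gives

$$w_t=\mathrm{clip}(r;\lambda w_{t-1},e^\delta\lambda w_{t-1})$$

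for some $\lambda>0$. Normalisation forces $\lambda\le1\le e^\delta\lambda$. There are three cases.

- Where $r>w_{t-1}$, we have $w_{t-1}=e^{\varepsilon_{t-1}}s_{t-1}$, so $w_t=\min\{r,e^{\varepsilon_t}\lambda s_{t-1}\}$.
- Where $r<w_{t-1}$, we have $w_{t-1}=s_{t-1}$, so $w_t=\max\{r,\lambda s_{t-1}\}$.
- Where $r=w_{t-1}$, we have $w_t=r$.

This is the claim with $s_t=\lambda s_{t-1}$. $\square$

### A.8 Proof of Lemma 8

Label the points of $\mathcal Z$ as $1,2,3,\dots$ and fix $0<v<1<u$. Choose $Q\in\mathcal D$ with $Q(1)(u-1)=Q(2)(1-v)$. Put

$$P=(uQ(1),\,vQ(2),\,Q(3),\dots),\qquad\mathcal M=\{S\in\mathcal D:S(1)/S(2)=Q(1)/Q(2)\}.$$

By Theorem 4, $\mathcal M$ is KL-stable. Let $R$ be the map given by the hypothesis. It fixes every element of $\mathcal M$, so $\mathrm{KL}(RP,S)\le\mathrm{KL}(P,S)$ for all $S\in\mathcal M$.

Consider the blocks $\{1,2\},\{3\},\{4\},\dots$. Let the $S$-mass of one block tend to zero, as in the lower bound of Section A.5. This shows that $RP$ gives that block at most the mass that $P$ does. All block masses therefore agree, and $RP=Q$.

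Thus $Q$ minimises $D_g(P,\cdot)$ in $\mathcal M$. Put $h(y)=g(y)-yg'(y)$, so that $h(1)=0$. Stationarity under moving mass between $\{1,2\}$ and $\{3\}$ gives $Q(1)h(u)+Q(2)h(v)=0$, that is,

$$\frac{h(u)}{u-1}=\frac{h(v)}{v-1}.$$

As $u$ and $v$ were arbitrary, $h(y)=-c(y-1)$ for a constant $c$. Since $h'(y)=-yg''(y)$, we obtain $g''(y)=c/y$ with $c>0$. Hence $D_g=c\cdot\mathrm{KL}$. $\square$
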